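# Stochastic Gradient Procedures with Nondegenerate Noise Need Not Converge in Probability to the Critical Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak convergence methods show that a stable stochastic approximation with gains $a_n\to0$, $\sum a_n=\infty$ tends in probability to the largest bounded invariant set of its mean differential equation. We show that this set cannot be replaced by the equilibria, or by the chain recurrent set, even for a gradient procedure with additive standard Gaussian noise.

For each nondegenerate i.i.d. sub-Gaussian noise in the plane, we construct a coercive $C^\infty$ function and deterministic, non-monotone gains $a_n=O(1/\log n)$ for which a subsequence of the iterates converges in distribution to a point that is, with probability one, not critical. This is known to be impossible when $a_n=o(1/\log n)$. On the line, with a Lipschitz gradient, convergence in probability can fail for gains lying between two multiples of $1/\log n$. In both examples the critical set is countable and has one accumulation point. For Gaussian noise and a finite critical set, under the same regularity and stability conditions, we prove convergence in probability for every null nonsummable gain sequence.

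## 1. Introduction

The purpose of this paper is to decide whether the limit set in Kushner's weak convergence theorem [1] can be reduced to the equilibria. We take the case which seems most favorable to such a reduction, the gradient procedure

$$X_{n+1}=X_n-a_n[\nabla f(X_n)-\xi_n],\qquad X_0\in\mathbb R^r\text{ given}.\tag{1.1}$$

Throughout, the noise is i.i.d., sub-Gaussian and nondegenerate, and $\nabla f$ is bounded, Lipschitz and directed outward at infinity. Let $S$ be the critical set of $f$. Let $K$ be the largest bounded invariant set of $\dot x=-\nabla f(x)$; it consists of $S$ and the connecting orbits.

The method of [1] asks only that $a_n\to0$ and $\sum a_n=\infty$. It gives $X_n\to S$ in probability when $S$ is connected and asymptotically stable. The remark following assumption (A4) there gives the conclusion without connectedness, namely $X_n\to K$ in probability.

Later work suggests that the connecting orbits might be an artifact of the proof. If $a_n\log n\to0$, the limit set is chain recurrent w.p.1, and it lies in $S$ when $f(S)$ has empty interior [2]. For slower gains, the time averages of a bounded run still concentrate on $S$ [3], [4]. So do the stationary laws in the small noise limit [5]. At gains of order $1/\log n$ the iterates may cross barriers infinitely often, as in simulated annealing [6], which spoils convergence w.p.1. But the crossings come at unpredictable times, and one would not expect to see a crossing at a prescribed $n$.

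The necessity theorems of [7] concern convergence of paths, and the recent example of Kong [8] has iterates that wander inside the critical set. We know of no earlier example in which convergence in probability to $S$ fails under nondegenerate i.i.d. noise.

We give two such examples.

* **Theorem 1.** Here $f\in C^\infty(\mathbb R^2)$ and $a_n=O(1/\log n)$. One of the limit laws of $X_n$ gives *all* of its mass to connecting orbits, whose points are not chain recurrent. Thus the condition $a_n=o(1/\log n)$ cannot be relaxed to $O(1/\log n)$, even if only convergence in probability is wanted.
* **Theorem 2.** Here $r=1$, $f'$ is Lipschitz, and $a_n\log n$ is bounded above and below. Again $f'(X_n)$ does not tend to zero in probability.

In each example the gains are not monotone, and $S$ is countable with a single accumulation point. Theorem 3 shows that the accumulation point is needed when the noise is Gaussian: if $S$ is finite, then $X_n\to S$ in probability for all null nonsummable gains.

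The examples rest on one observation. Under a constant gain, the difficulty of crossing a barrier is set by its height. Under short pulses of gain, it can be set by its width. By alternating the two regimes, we can make each well of a chain more stable than its predecessor, although heights and widths both tend to zero. The law of $X_n$ is thereby moved into an arbitrarily small well, from which a small gain releases it at a chosen time.

Transport by an oscillating temperature is the principle of the thermal ratchet [9], and the comparison of exponential crossing times is that of Freidlin and Wentzell [5]. The final step of Theorem 1 uses the familiar description of a noisy passage near a saddle [10], [11]. The estimates that we need are proved directly.

Section 2 gives the assumptions and some basic estimates. The transport between wells is developed in Section 3. The two examples are in Sections 4 and 5, and finite critical sets are treated in Section 6.

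## 2. Assumptions and Basic Estimates

The initial point $X_0$ is deterministic. We use the following conditions.

**(H1)** $f\in C^1(\mathbb R^r)$, $\nabla f$ is bounded and has Lipschitz constant $L$, and $\liminf_{|x|\to\infty}\langle\nabla f(x),x\rangle/|x|>0$.

**(H2)** The $\xi_n$ are i.i.d., with mean zero and nonsingular covariance $\Sigma$, and $Ee^{\langle u,\xi_n\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$.

**(H3)** The $a_n$ are positive and deterministic, $a_n\to0$, and $\sum a_n=\infty$.

Let $\Phi_t$ be the flow of $-\nabla f$, let $t_n=\sum_{i<n}a_i$, and let $\zeta_n$ be the first coordinate of $\xi_n$. The letters $c,C$ denote positive constants, which may depend on $f$ and the noise law.

A *block* is an interval of indices $[m,m')$. Its *duration* is $t_{m'}-t_m$. Its *variance* and *oscillation* are

$$v=\sum_{m\le n<m'}a_n^2,\qquad \omega=\max_{m\le i\le k\le m'}\Big|\sum_{i\le n<k}a_n\xi_n\Big|.$$

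There is a $c_0\in(0,1]$, depending only on the noise law, such that

$$P\{\omega\ge u\}\le 2r\exp(-c_0u^2/v),\qquad u>0,\tag{2.1}$$

$$P\{\pm(\zeta_1+\dots+\zeta_N)\ge uN\}\ge c_0\exp(-u^2N/c_0),\qquad N\ge1,\quad 0\le u\le c_0.\tag{2.2}$$

The first is the exponential maximal inequality, applied to each coordinate. For the second, nondegeneracy and the central limit theorem give $c\in(0,1)$ such that $P\{\pm(\zeta_1+\dots+\zeta_m)\ge c\sqrt m\}\ge c$ for all $m$ and each sign. If $u\le c/2$, divide the $N$ terms into $k=\max(1,\lceil2u^2N/c^2\rceil)\le N$ groups, each of size at least $N/2k$. With probability at least $c^k$, the signed sum is at least $c\sqrt{kN/2}\ge uN$.

On a block of duration $T$ with gains at most $\alpha$, Gronwall's inequality gives

$$\max_{m\le n\le m'}|X_n-\Phi_{t_n-t_m}(X_m)|\le(\omega+C\alpha T)e^{LT}.\tag{2.3}$$

The first lemma is the conclusion of [1] in the present setting.

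**Lemma 1.** *Under (H1)–(H3), $\{X_n\}$ is tight and $\operatorname{dist}(X_n,K)\to0$ in probability.*

*Proof.* Let $V(x)=\exp\sqrt{1+|x|^2}$. Then $\|\nabla^2V(x+u)\|\le2V(x)e^{|u|}$. Taylor's formula gives, for large $n$,
$$EV(X_{n+1})\le(1-ca_n)EV(X_n)+Ca_n.$$
Hence $\sup_n EV(X_n)<\infty$. By (H1), a large ball absorbs every bounded set under the flow, so $K$ is compact and attracts bounded sets uniformly. Apply (2.1) and (2.3) to a block of duration $T+o(1)$ ending at $n$. Let $n\to\infty$, and then $T\to\infty$. ∎

The second lemma is deterministic. It will also be used with left and right interchanged.

**Lemma 2.** *On a block $[m,m')$, let $x_{n+1}=x_n+a_n(b_n+\zeta_n)$, where $|b_n|\le1$ and $a_n\le\alpha$. Put $\delta=\omega+\alpha$. Suppose that $b_n\ge s\ge0$ whenever $x_n\in[p,q]$, and that $\min(x_m,q)-\delta\ge p$. Then*
$$x_n\ge\min\{x_m+s(t_n-t_m),\,q\}-\delta,\qquad m\le n\le m'.$$

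*Proof.* By induction, the iterates before $x_n$ are at least $p$. If none exceeds $q$, sum the recursion from $m$. Otherwise sum it from the last $i<n$ with $x_i>q$. The drift at step $i$ is at least $-1$ and the later drifts are nonnegative, so $x_n\ge q-\alpha-\omega$. ∎

## 3. Transport along a Chain of Wells

In this section $r\le2$. Write $x_n$ for the first coordinate of $X_n$. Its drift is $b_n=-\partial_1f(X_n)$, and we will always have $|b_n|\le1$.

A *wall* of *width* $w$ and *slope* $s$ is an interval of the $x$-axis, of length $w$, with these properties. On it the drift depends only on $x$, does not change sign, and has absolute value at most $s$. The absolute value equals $s$ at all points whose distance from the ends is at least $\min(w/4,1)$. The *height* and *time* of the wall are
$$h=sw,\qquad\theta=w/s=w^2/h.$$

A wall is *positive* or *negative* according to the sign of the drift, which points from its *top* to its *foot*. A point is *below* the wall if it lies in the closed half-line that starts at the midpoint and contains the foot. A *well* $(P,G)$ is a positive wall $P$ followed immediately by a negative wall $G$. A point is *in* the well if it is below both.

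All widths, slopes and gains in this section are integer powers of $2$, all gains are at most $1$, and all wall times are at least $1$. Consequently the subdivisions into blocks made below are exact.

A block is *quiet* for a wall if its duration is at least $\theta$, and its gains and oscillation are at most $w/8$.

**Lemma 3.** *Let an interval of indices be partitioned into blocks that are quiet for a wall $W$. Suppose that $x_n$ is below $W$ at the start of one of the blocks, or is at or beyond the foot of $W$ at some index. Then it does not pass the top of $W$ afterwards, and it is below $W$ at the end.*

*Proof.* Let $W=[u,u+w]$ be positive. Apply Lemma 2 with $[p,q]=[u+w/4,u+3w/4]$ and $\delta\le w/4$. An iterate which starts a block below $W$ stays at least $p$, and ends the block at or to the right of $q-\delta\ge u+w/2$. An iterate which reaches the foot stays at least $q-\delta$ for the rest of that block. Now use induction on the blocks. ∎

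Fix a power of two $M\ge48/c_0$.

**Lemma 4.** *Let $P,G,P',G'$ be adjacent walls, in this order, forming two wells. Let $w,s,h,\theta$ refer to $G$, and let $s\le c_0/4$. Call a wall **high** if its width is at most $w$ and its height is at least $M^2h$. Call it **wide** if its width is at least $Mw$.*

*Suppose that $P$ and $P'$ are high, and that $G'$ is high or wide. Put $\Theta=\max(\theta,\theta(G'))$, and let $\alpha$ be at most one eighth of each of the four widths. Then there is a string of at most $4\Theta^2\alpha^{-1}\exp(17h/(c_0\alpha))$ gains, all in $[\alpha/\Theta,\alpha]$, which carries any starting point in $(P,G)$ into $(P',G')$, except with probability at most $50\Theta e^{-h/\alpha}$.*

*Proof.* Put $\kappa=h/\alpha$. A *cycle* consists of a hot phase, of duration $\theta$ at gain $\alpha$, followed by a cold phase, of duration $\Theta$ at gain $\alpha\theta/\Theta$. Its variance is $2\alpha\theta$, and it has at most $2\Theta^2/\alpha$ steps. Use $N=\lceil e^{17\kappa/c_0}\rceil$ cycles.

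A high wall $W$ has $1\le\theta(W)\le\theta$. For such a wall, cut each cycle into at most $2\Theta$ blocks of duration $\theta(W)$. Each has variance at most $\alpha\theta(W)$. For a wide wall, take the cycles themselves as blocks. In either case, (2.1) bounds the probability that a given block is not quiet by
$$4\exp(-c_0M^2\kappa/128)\le4e^{-18\kappa/c_0}.$$
So all the blocks for $P,P',G'$ are quiet, except with probability at most $48\Theta e^{-\kappa}$.

Call a hot phase a *push* if its sum $\alpha\sum\zeta_n$ is at least $4w$. By (2.2) with $u=4s$, this has probability at least $c_0e^{-16\kappa/c_0}$. The hot phases are independent, so the probability of no push is at most $\exp(-c_0e^{\kappa/c_0})\le e^{-\kappa}$.

Suppose that all the blocks are quiet and that there is a push. By Lemma 3, the iterate never passes the top of $P$, and it ends below $G'$. The interval $P\cup G\cup P'$ has length at most $3w$, and the drift on it is at least $-s$. If the iterate stayed strictly to the left of the foot of $P'$ during the push, it would advance by at least $4w-s\theta=3w$, which is impossible. Thus it reaches that foot, and by Lemma 3 it ends below $P'$. ∎

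**The chain.** Let $\gamma>0$. Put $\Lambda=2(M+3)$, and choose powers of two
$$\epsilon\le\min\{1/(16M^2),\ c_0\gamma/272\},\qquad w_1\le1/\Lambda.$$
Put $h_1=\epsilon w_1^2/M^2$. Each example will use sequences of powers of two satisfying

$$w_{j+1}\le w_j/2,\qquad h_{j+1}\le h_j,\qquad M^2h_j\le\epsilon w_j^2.\tag{3.1}$$

For $j\ge1$, *cell* $j$ consists of the following four walls, from left to right.

| wall | sign | width | height |
|---|---|---|---|
| $A_j$ | $+$ | $w_j$ | $M^2h_j$ |
| $B_j$ | $-$ | $w_j$ | $h_j$ |
| $C_j$ | $+$ | $w_j$ | $M^2h_j$ |
| $D_j$ | $-$ | $Mw_j$ | $h_{j+1}/M^2$ |

The slopes in cell $j$ are at most $\epsilon w_j$. Lay the cells end to end so that they fill an interval $[z_1,0)$. Then $z_1\ge-1$, and cells $J,J+1,\dots$ lie in $[-\Lambda w_J,0)$.

On each of these walls $[u,u+w]$, let the drift be $b(x)=\pm s\psi((x-u)/w)$. Here $\psi:[0,1]\to[0,1]$ is a fixed smooth function, positive on $(0,1)$, equal to $1$ on $[1/4,3/4]$, and vanishing to infinite order at the ends.

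Add three outer walls:

* $D_0=[z_0,z_1]$ is negative, with width $16M$ and height $h_1/M^2$.
* $C_0=[z_0-1,z_0]$ is positive, with slope $1$, and $b=1$ to its left.
* $E=[5,6]$ is negative, with slope $1$, and $b=-1$ to its right.

Choose $b$ smooth on $(-\infty,0)$, and zero there only at the junctions of walls. The drift on $(0,5)$ will be specified later. In both examples it lies in $(0,\epsilon]$ for $0<x<4$, and is negative for $x>4$. In particular, $K\subset\{z_0\le x\le4\}$.

The next lemma returns the iterate to the beginning of the chain.

**Lemma 5.** *Use the gain string from the proof of Lemma 4, with $w=16$, $s=\epsilon$, $h=16\epsilon$, $\theta=16/\epsilon$ and $\Theta=\max(\theta,\theta(D_0))$. As $\alpha\to0$, the probability of ending in $(C_0,D_0)$ tends to one, uniformly over starting points with $x\in[z_0-\frac12,\frac{11}2]$.*

*Proof.* For these parameters $C_0$ and $E$ are high, and $D_0$ is wide. As before, all their blocks are quiet with probability tending to one. Call a cycle successful if its hot sum is at most $-64$ and its cold phase has oscillation at most $1/2$. For small $\alpha$, this has probability at least $\frac12c_0e^{-16\kappa/c_0}$. So some cycle is successful with probability tending to one.

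On these events, Lemma 3 shows that $x_n\le6$ throughout and that the iterate ends below $C_0$. If ever $x_n\le z_0$, it also ends below $D_0$.

Otherwise $b_n\le\epsilon$ throughout, and a successful hot phase ends with $x_n\le6+16-64<z_1-2$. Apply the reflected form of Lemma 2 to the following cold phase, on $[z_0+1,z_1-1]$, with $\delta\le1$. Since $\Theta\ge\theta(D_0)$, the cycle ends with $x_n\le z_0+2$. This is below $D_0$, and Lemma 3 completes the proof. ∎

For $\alpha\le w_J/8$, define the *$J$th transport at gain $\alpha$* to be the string of Lemma 5, followed by the strings of Lemma 4 for
$$G=D_0,\ B_1,\ D_1,\ B_2,\ \dots,\ D_{J-1},\ B_J.$$
The hypotheses of Lemma 4 hold at every stage. Relative to $B_j$, the walls $A_j,C_j$ are high and $D_j$ is wide. Relative to $D_j$, the walls $C_j,A_{j+1},B_{j+1}$ are high.

Let $\Theta_J$ be the largest of $16/\epsilon$, $\theta(D_0)$, and the wall times in cells $1,\dots,J$. The gains of the transport lie in $[\alpha/\Theta_J,\alpha]$. Every height used as $h$ is at most $16\epsilon$, so the number of steps is at most

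$$CJ\Theta_J^2\alpha^{-1}e^{\gamma/\alpha}.\tag{3.2}$$

Suppose that a sequence satisfying (H3) contains, for each large $J$, the $J$th transport at a gain $\alpha_J\to0$, with starting indices tending to infinity. By Lemmas 1, 4 and 5, at the end of that transport,

$$P\{x_n\text{ is not in }(C_J,D_J)\}\le o(1)+100\,\Theta_J\sum_{j=1}^J\exp\Big(-\frac{h_j}{M^2\alpha_J}\Big).\tag{3.3}$$

## 4. A Smooth Example in the Plane

**Theorem 1.** *Let $r=2$, let the noise satisfy (H2), and let $\gamma>0$. There are a function $f\in C^\infty(\mathbb R^2)$ satisfying (H1), gains satisfying (H3) with $\limsup a_n\log n\le\gamma$, and deterministic indices $n_J\to\infty$, with the following properties.*

*(i) The set $S$ is countable and has exactly one accumulation point.*

*(ii) For every $X_0$, the sequence $X_{n_J}$ converges in distribution to a random point $X$ with $P\{\nabla f(X)=0\}=0$.*

In particular,
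$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}P\{|\nabla f(X_n)|>\delta\}=1.$$
Since $f(S)$ is countable, the chain recurrent set equals $S$ [2]. The law of $X$ gives this set no mass, and is not invariant under the flow.

*Proof.* **The function.** Take
$$w_j=w_12^{1-j^2},\qquad h_{j+1}=h_j^4.$$
Then (3.1) holds, and $h_j/w_{j+1}^m\to0$ for every $m$.

For $j\ge2$, put $b=h_{j+1}$ on $[w_j,w_{j-1}/2]$. On $[w_{j-1}/2,w_{j-1}]$, let $b$ rise from $h_{j+1}$ to $h_j$ along a rescaled copy of a fixed smooth profile that is flat at its ends. Continue $b$ smoothly, with $0<b\le\epsilon/2$ on $[w_1,3]$ and $b(x)=\lambda(4-x)$ on $[3,5]$, and join it smoothly to the wall $E$. The constant $\lambda\in(0,\epsilon/2]$ is fixed below. Put $b(0)=0$. All derivatives of $b$ tend to zero at the origin, so $b\in C^\infty(\mathbb R)$.

Choose smooth functions $k,l,\chi$ as follows.

* $k$ is even, and $k(y)=y^2/2$ for $|y|\le3$. Its derivative is positive for $y>0$ and constant for large $y$.
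* $l$ is even, and $l(y)=y^2$ for $|y|\le1$. Also $l'(y)>y$ on $(0,2)$, $0\le l'(y)<y$ for $y>2$, and $l'=0$ for $y\ge3$.
* $\chi$ is nondecreasing, with $\chi=0$ for $x\le2$ and $\chi=1$ for $x\ge3$.

Take $\lambda$ so small that $\lambda\sup\chi'\sup l\le\epsilon/2$, and define

$$f(x,y)=-\int_0^xb(u)\,du+\lambda[k(y)-\chi(x)l(y)].\tag{4.1}$$

Then (H1) holds, and the drift $b(x)+\lambda\chi'(x)l(y)$ meets the requirements of Section 3. The critical points are the junctions of walls on the negative $x$-axis, the origin, the saddle $(4,0)$, and the two minima $(4,\pm2)$. This proves (i). Since $|y|$ decreases along the flow where $|y|>2$, we have $K\subset[z_0,4]\times[-2,2]$.

**The gains.** The gain sequence consists of consecutive *rounds*, indexed by all sufficiently large $J$. Round $J$ starts with the $J$th transport at gain
$$\alpha=\alpha_J=h_J^2.$$
Thus $h_{J+1}=\alpha^2$ and $\Theta_J\le C\alpha^{-2}$, while $h_j/\alpha\ge\alpha^{-1/2}$ for $j\le J$. The right side of (3.3) therefore tends to zero. Four more steps complete the round. Below, "with high probability" means with probability tending to one as $J\to\infty$.

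**Step 1. Release from the last well.** Use gain $\alpha$ for the duration $\tau=w_Jw_{J-1}/\alpha$. The variance of this block is $\rho^2$, where $\rho=\sqrt{w_Jw_{J-1}}$. Note that $w_J=o(\rho)$ and $\rho=o(w_{J-1})$. We claim that, with high probability, the step ends with

$$w_J\le x\le w_{J-1}/16,\qquad|y|\le3.\tag{4.2}$$

The bound on $y$ follows from Lemma 1. Between the foot of $C_J$ and $w_{J-1}/2$ we have $|b|\le s^*:=M^2h_{J+1}/w_{J+1}$, and
$$s^*\tau\le M^2\alpha/w_{J+1}=o(w_J).$$
If the iterate exceeds $w_{J-1}/16$, consider the first such index and the last earlier index with $x_n\le0$. Summing between them gives $w_{J-1}/16\le\alpha+s^*\tau+\omega$. By (2.1), the probability of this tends to zero.

Next cut the step into at most $\tau\le1/\alpha$ blocks of duration $\theta(C_J)$. Each fails to be quiet for $C_J$ with probability at most $4\exp(-c\alpha^{-1/2})$. Hence, with high probability, the iterate never passes the top of $C_J$. Then $x_n\ge-\Lambda w_J$ and $b_n\ge-s^*$ throughout, and the final value is at least
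$$-\Lambda w_J-s^*\tau+\max_i\ \alpha\sum_{n\ge i}\zeta_n,$$
where the sums run to the end of the step. By time reversal and Donsker's theorem, this maximum, divided by $\rho$, converges in law to the maximum of a nondegenerate Brownian motion on $[0,1]$. That maximum is positive w.p.1. Since $w_J=o(\rho)$, (4.2) follows.

**Step 2. Collection at the saddle.** Let $T=T_J$ be the time that $\dot x=b(x)$ needs to go from $w_J$ to $2$. For large $J$,

$$\alpha^{-1}\le w_{J-1}/(4\alpha^2)\le T\le C\alpha^{-2}.\tag{4.3}$$

The passage from $w_J$ to $w_{J-1}/16$ takes at most $T/4$. So the flow from any point of (4.2) reaches $x=2$ at a time in $[3T/4,T]$. Until then $\dot y=-\lambda y$, so $|y|\le3e^{-3\lambda T/4}$ on arrival.

Afterwards $|\dot y|\le\lambda|y|$ as long as $|y|\le1$. The coordinate $x$ reaches $3$ within a bounded time, and then tends to $4$ at rate $\lambda$. At time $5T/4$, the flow is therefore within $Ce^{-\lambda T/4}$ of $(4,0)$.

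Use $\lceil e^{\Gamma T}\rceil$ equal gains of total duration $5T/4$, where $\Gamma$ is a large constant. By (2.1) and (2.3), the error in following the flow is at most $e^{-\lambda T/4}$ with high probability. Thus the iterate also ends within $Ce^{-\lambda T/4}$ of the saddle.

**Step 3. A pulse at the saddle.** Take $N=\lceil e^{\lambda T/4}\rceil$ steps with gain $1/N$. By (2.1) and (2.3), the iterates remain within $o(1)$ of the saddle with high probability. There the recursion is linear. Numbering the steps from zero,
$$\sqrt N\,y_N=(1+\lambda/N)^N\sqrt N\,y_0+\frac1{\sqrt N}\sum_{i<N}(1+\lambda/N)^{N-1-i}\xi_i^{(2)}.$$
The first term tends to zero in probability, since $|y_0|\le C/N$ with high probability. By the Lindeberg theorem, the second converges in law to a centered normal variable $Z$ of positive variance.

**Step 4. Descent.** Use $\lceil e^{\Gamma T}\rceil$ equal gains of total duration $t=(\log N)/(2\lambda)\le T$. Let $n_J$ be the index at the end of this step. As in Step 2, the error in following the flow tends to zero in probability.

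For $3\le x\le5$, the two coordinates of the flow are uncoupled. Let $\varphi_u$ be the flow of $\dot y=\lambda(l'-k')(y)$. This equation is $\dot y=\lambda y$ on $[-1,1]$, so
$$\Psi(z)=\varphi_u(e^{-\lambda u}z)$$
does not depend on $u$ once $e^{-\lambda u}|z|\le1$. It defines an increasing homeomorphism of $\mathbb R$ onto $(-2,2)$, with $\Psi(0)=0$. Since $\varphi_t(y_N)=\Psi(\sqrt N y_N)$ when $|y_N|\le1$,
$$X_{n_J}\Rightarrow(4,\Psi(Z)).$$
The limit is critical only if $Z=0$. This proves (ii).

**Size of the gains.** The gains tend to zero and each round has duration at least one. So (H3) holds, as was assumed in using Lemma 1.

By (3.2), the transport and Step 1 have at most $\exp((\gamma+o(1))/\alpha_J)$ steps, with gains at most $\alpha_J$. Steps 2–4 have at most $e^{CT_J}$ steps, with gains at most $e^{-cT_J}$. By (4.3) and the relation $\alpha_J=\alpha_{J-1}^4$, all earlier rounds together have $\exp(o(1/\alpha_J))$ steps.

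Hence $a_n\log n\le\gamma+o(1)$ during the transport and Step 1. During Steps 2–4, $a_n\log n\le CT_Je^{-cT_J}\to0$. ∎

**Remark.** The theorem extends to every $r>2$ by adding $k(x_3)+\dots+k(x_r)$ to $f$. The first two coordinates are unaffected, and the others tend to zero in probability by Lemma 1.

## 5. Gains of Exact Order $1/\log n$

The gains of Section 4 are sometimes much smaller than $1/\log n$. This can be avoided if the gradient need only be Lipschitz.

**Theorem 2.** *Let $r=1$, and let the noise satisfy (H2). There are a function $f$ satisfying (H1) and gains with $c\le a_n\log n\le C$ for $n\ge2$, with the following properties. The function $f$ is $C^\infty$ except at one point, and $S$ is countable with one accumulation point. For some $\delta>0$ and every $X_0$,*
$$\limsup_{n\to\infty}P\{|f'(X_n)|\ge\delta\}\ge\delta.$$

*Proof.* Use the chain of Section 3, with $\gamma=1$ and
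$$w_j=w_12^{1-j},\qquad h_j=\epsilon w_j^2/M^2.$$
Put $\lambda=\epsilon/2$ and $b(x)=\lambda x$ on $[0,1]$. Continue $b$ smoothly as Section 3 requires, and let $f'=-b$.

The cells are rescaled copies of one another. Hence $b$ is Lipschitz and $\Theta_J$ is bounded. In cell $j$ we have $|x|\ge w_j$ and $|b|\le\epsilon w_j$. Thus $|b(x)|\le|x|/8$ on $[z_1,1]$.

Round $J$ starts with the $J$th transport at gain $\alpha=\alpha_J=h_J/\mu$, where $\mu$ is a fixed power of two. The right side of (3.3) is at most
$$o(1)+C\sum_{i\ge0}\exp(-\mu4^i/M^2).$$
Choose $\mu$ so that this is at most $1/2$ for large $J$. Put $\rho=R\sqrt\alpha$, where the constant $R$ is so large that $\rho\ge\Lambda w_J$ and $R^2\ge4\sigma^2/\lambda$. With probability at least $1/2$, the transport ends with $|x|\le\rho$.

Next use gain $\alpha$ for one unit of time. Consider the event that all partial sums of $\alpha\zeta_n$ have absolute value at most $6\rho$, and that the full sum is at least $3\rho$. By Donsker's theorem, its probability has a positive limit. On this event, induction gives $|x_n|\le8\rho$, so the total drift is at most $\rho$ in absolute value. The unit interval therefore ends with $x\in[\rho,8\rho]$.

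Finally take $m$ more steps at gain $\alpha$, where $m$ is the largest integer with $(1+\lambda\alpha)^m\rho\le1/9$. Number these steps from zero. Until the iterate leaves $[0,1]$,
$$x_n=(1+\lambda\alpha)^n(x_0+U_n),\qquad U_n=\alpha\sum_{i<n}(1+\lambda\alpha)^{-i-1}\zeta_i.$$
Since $EU_n^2\le\sigma^2\alpha/(2\lambda)$, Kolmogorov's inequality gives $\max_n|U_n|\le\rho/2$ with probability at least $1/2$. In that case the iterate stays in $[0,1]$, and $x_m\ge1/36$.

The three parts of the round use independent noise. So the round ends with $|f'|\ge\lambda/36$ with probability bounded away from zero.

The gains in round $J$ lie in $[c\alpha_J,\alpha_J]$. By (3.2), their number is at most $e^{2/\alpha_J}$ for large $J$. Start round $J$ at the index $\lceil e^{2/\alpha_J}\rceil$. Since $\alpha_{J+1}=\alpha_J/4$, it ends before the next one starts. Fill the gap with the gain $\alpha_J$, and choose any positive gains for the finitely many initial indices. From the start of round $J$ to the start of round $J+1$, we have $2\le\alpha_J\log n\le8$. This gives the asserted bounds, and hence (H3). ∎

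## 6. Finitely Many Critical Points

For Gaussian noise, the accumulation point in the examples cannot be removed.

**Theorem 3.** *Assume (H1)–(H3). If the noise is Gaussian and $S$ is finite, then $\operatorname{dist}(X_n,S)\to0$ in probability.*

*Proof.* Multiplying $f$ and the noise by a constant, and dividing the gains by it, we may suppose that $L\le1/8$. Let $n_k=\min\{n:t_n\ge k\}$ and $Y_k=X_{n_k}$. The block $[n_k,n_{k+1})$ has duration tending to one and variance $v_k\to0$.

**A rank function.** Each local minimum is strict, since $S$ is finite. About each one, take a small component of a sublevel set which is a neighborhood of it and contains no other critical point. Let $U_0$ be the union of these components.

Let $f_1<\dots<f_m$ be the critical values. Choose numbers $e_i$ with $f_1<e_1<f_2<\dots<f_m<e_m$, and put $U_i=U_0\cup\{f\le e_i\}$. Each $U_i$ is compact, and $\Phi_t(U_i)\subset\operatorname{int}U_i$ for $t>0$.

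The *rank* $\nu(x)$ is the least $i$ with $x\in U_i$, or $m+1$ if there is none. By Lemma 1, $P\{\nu(Y_k)=m+1\}\to0$. By (2.1) and (2.3), there is a fixed $\beta>0$ such that, for large $k$,

$$P\{\nu(Y_{k+1})>\nu(Y_k)\}\le q_k:=2re^{-\beta/v_k}.\tag{6.1}$$

Fix any $\eta>0$ with $36\|\Sigma^{-1}\|\eta^2\le\beta/2$. For all large integers $T$, every $x$ of rank $i\le m$ satisfies one of the following:

(a) $i\ge1$ and $\Phi_{2T-1}(x)\in U_{i-1}$.

(b) $\Phi_T(x)$ is within $\eta$ of a critical point of rank $i$.

Otherwise take counterexamples $x_T$ of one rank $i$, with $T\to\infty$, and a limit point of $\Phi_T(x_T)$. Its whole orbit lies in $U_i$. If $i\ge1$, the orbit avoids $\operatorname{int}U_{i-1}$, and hence avoids $U_{i-1}$. In every case $f$ has the same limit at both ends of the orbit. The orbit is therefore a critical point of rank $i$, which contradicts the failure of (b).

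**Leaving a critical point of positive rank.** Such a point $z$ is not a local minimum. Choose $z'$ with $|z'-z|<\eta$, and a closed ball $B_z$ about $z'$ on which $f<f(z)$. We claim that, for large $k$,

$$P\{Y_{k+1}\in B_z\mid Y_k\}\ge\tfrac14e^{-\beta/(2v_k)}\qquad\text{on }\{|Y_k-z|\le2\eta\}.\tag{6.2}$$

On the $k$th block, consider the recursion
$$x_{n+1}=x_n-a_n\nabla f(x_n)+(a_n^2/v_k)u,$$
started at $Y_k$, and let $F(u)$ be its end point. The duration is at most $2$ and $L\le1/8$. Hence the path is $\frac43$-Lipschitz in $u$, and $F(u)-u$ is $\frac13$-Lipschitz. Comparison with the constant solution $z$ gives $|F(0)-z|\le8\eta/3$. By the contraction principle, $F(u)=z'$ for some $|u|\le6\eta$.

Shift the mean of each $\xi_n$ in the block to $a_nu/v_k$. Under the shifted law, $Y_{k+1}-z'\to0$ in probability, uniformly in the starting point. So $B_z$ has shifted probability at least $1/2$ for large $k$. The likelihood ratio has second moment
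$$\exp(\langle u,\Sigma^{-1}u\rangle/v_k)\le e^{\beta/(2v_k)}.$$
The Cauchy–Schwarz inequality now gives (6.2).

Every orbit from $B_z$ enters $\operatorname{int}U_{\nu(z)-1}$. By compactness, we can fix $T$ so large that the alternative (a)–(b) holds and $\Phi_{T-2}(B_z)\subset U_{\nu(z)-1}$ for every such $z$.

If $Y_{k-T}$ satisfies (a), then (2.1) and (2.3) show that $Y_{k+T}$ has lower rank with conditional probability tending to one, uniformly. If it satisfies (b) and has positive rank, use (2.1) and (2.3) before and after the $k$th block, and (6.2) on that block. In both cases, for large $k$,

$$P\{\nu(Y_{k+T})<\nu(Y_{k-T})\mid Y_{k-T}\}\ge p_k:=\tfrac1{16}e^{-\beta/(2v_k)}\tag{6.3}$$

on $\{1\le\nu(Y_{k-T})\le m\}$. Note that $q_k=o(p_k)$.

**Convergence of the mean rank.** Put
$$R_k=E\nu(Y_k),\qquad\pi_k=P\{1\le\nu(Y_k)\le m\},\qquad H_k=\sum_{i=k-T}^{k+T-1}R_i.$$
By (6.1) and (6.3),

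$$H_{k+1}-H_k=R_{k+T}-R_{k-T}\le-p_k\pi_{k-T}+(m+1)\sum_{i=k-T}^{k+T-1}q_i.\tag{6.4}$$

Also $R_{i+1}\le R_i+o(1)$ and $R_i\le m\pi_i+o(1)$, so $H_k\le2Tm\pi_{k-T}+o(1)$.

Suppose that the bounded sequence $H_k$ does not converge. Its upward increments tend to zero. Hence there are $d>0$ and arbitrarily late intervals $[k_0,k_1]$ on which $H_k\ge d$, and for which $H_{k_1}-H_{k_0}\ge d$. On these intervals $\pi_{k-T}\ge d'$ for a fixed $d'>0$. Summing (6.4) gives
$$d\le\sum_{k_0\le k<k_1}\big[-d'p_k+2T(m+1)q_k\big]+o(1).$$
Every summand is negative when $k_0$ is large, which is a contradiction.

Thus $R_{k+T}-R_{k-T}\to0$. By (6.1), the probability that the rank decreases from $Y_{k-T}$ to $Y_{k+T}$ then tends to zero. So the probability that $Y_{k-T}$ satisfies (a) tends to zero. With probability tending to one it satisfies (b), and $Y_k$ is within $2\eta$ of $S$. Since $\eta$ can be arbitrarily small, $\operatorname{dist}(Y_k,S)\to0$ in probability. The indices inside the blocks are covered by (2.1) and (2.3). ∎

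## 7. Conclusions

The connecting orbits in the limit set of [1] cannot be discarded. They can carry the whole of a limit law for a smooth gradient procedure with additive Gaussian noise. Under (H1)–(H3), the example is sharp in two respects. No such example exists with gains $o(1/\log n)$, by [2]. For Gaussian noise, none exists with a finite critical set, by Theorem 3.

Our constructions use oscillating gains and infinitely many wells. They do not settle the case of monotone gains, or that of a real analytic function with a continuum of critical points.
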